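\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}
\usepackage[sort,authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\proofbegin}{\paragraph{Proof.}}
\newcommand{\proofend}{$\blacksquare$\bigskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Comparing Added and Removed Observations\\ without Edgeworth Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\tableofcontents

\section{Introduction}
\label{Sec:Intro}

Let $X_1,\dots,X_n$ be an i.i.d. sample with variance $\sigma^2$, and
suppose that a batch $X_{n+1},\dots,X_{n+k}$ arrives later. Pooling the two
moves the sample mean. To decide whether the move is suspiciously large, one
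can compare it with the move caused by $k$ of the observations already at
hand. \citet{MB2009}, motivated by the concatenation of genes in DNA studies,
built a consistency test on this comparison. Unlike the likelihood ratio
procedures that descend from \citet{Wald1945} and \citet{Page1954}, it needs
no model for the alternative.

The test rests on one expansion. Write $F_+$ and $F_-$ for the distribution
functions of the two moves when all $n+k$ observations are i.i.d. The main
theorem of \citet{MB2009} states that, for $k\sim n^\alpha$,
\begin{equation}
  \label{Eq:Main}
  F_+\left(\frac{\sqrt{k}\sigma x}{n}\right)-
  F_-\left(\frac{\sqrt{k}\sigma x}{n}\right)
  =\frac{xe^{-x^2/2}}{\sqrt{2\pi}}\,\frac kn+o\left(\frac kn\right)
  \qquad\text{uniformly in }x.
\end{equation}
Their Theorem~3.1 assumes Cram\'er's condition, a finite moment of order
$m+2$ for an integer $m\ge1$, and $\alpha\in(\frac{2}{m+2},1)$. Its
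companion, their Theorem~3.2, assumes a discrete non-lattice law, a finite
third moment and $\alpha\in(\frac23,1)$. (Their Theorem~3.3, a normal
approximation under the alternative, is a separate matter that we do not
revisit.)

The original proof is the only one we know of. It quotes four results of
\citet{Esseen1945}, adapts them through three further lemmas, and expands
each of $F_+$ and $F_-$ in an Edgeworth series to within $o(k/n)$. All the
terms that involve higher cumulants then cancel in the subtraction. For
$\alpha>2/3$ one could appeal instead to the Berry--Esseen theorem, of which
\citet{Vershynin2026} gives a recent account. But its error $k^{-1/2}$ is too
large for every other $\alpha$.

Our proof subtracts first. It bounds the difference of the two characteristic
functions, adds a little Gaussian noise so that Fourier inversion applies,
and concludes by dominated convergence. It uses no Edgeworth series, no rate
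in the central limit theorem, and not even Esseen's smoothing inequality. It
also gives more. A finite variance suffices for every $\alpha\in(0,1)$ under
Cram\'er's condition, and for every $\alpha\in(\frac12,1)$ without it,
lattice laws included.

The ingredients have a history. Comparing the two characteristic functions
near the origin is the heuristic of \citet[Section~2.2]{MB2009}, who set it
aside as insufficient for a proof. Smoothing before inverting is classical
\citep[Section~XVI.3]{Feller1971}. Splitting the frequencies and passing to
the limit under a second moment is the scheme of local limit theorems such as
that of \citet{Stone1965}, and Cram\'er's condition is known to give access
to exponentially small scales there; see \citet{Borovkov2016}. That a second
independent mean can damp the lattice effects of the first was studied, for
samples of comparable sizes, by \citet{Decrouez2013}.

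One correction is needed. \citet{MB2009} define the second move with one sign
and then work with the other. We prove \eqref{Eq:Main} for the sign they work
with. For the sign in their definition, their Theorem~3.1 is false in
general, and we determine exactly when it holds.

Section~\ref{Sec:Def} fixes the notation, Section~\ref{Sec:Exp} states the
results, and Section~\ref{Sec:Test} relates them to the test. All proofs are
in Section~\ref{Sec:Proofs}.

\section{Definitions and Notations}
\label{Sec:Def}

\subsection{Definition of $\Delta_{n,+k}$ and $\Delta_{n,-k}$}

Throughout, $X,X_1,X_2,\dots$ are i.i.d. real random variables with mean
$\mu$ and variance $\sigma^2\in(0,\infty)$. With $Y_n=(X_1+\dots+X_n)/n$, put
\[
  \Delta_{n,+k}=Y_{n+k}-Y_n,\qquad \Delta_{n,-k}=Y_n-Y_{n-k},\qquad
  W_\pm=\frac{n}{\sqrt k\sigma}\,\Delta_{n,\pm k},
\]
and let $F_\pm$ be the distribution function of $\Delta_{n,\pm k}$. The
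left-hand side of \eqref{Eq:Main} is then $P(W_+\le x)-P(W_-\le x)$. Our sign
for $\Delta_{n,-k}$ is the one that \citet{MB2009} use in their Eq.~(4), in
their resampling algorithm and in their proofs. Their Section~2.1 has
$Y_{n-k}-Y_n$, to which we return in Section~\ref{Sec:Sign}.

Standardizing $X$ changes neither $W_\pm$ nor any hypothesis below, so we
take $\mu=0$ and $\sigma=1$ in all computations. We write $\eps=k/n$. Limits
are taken as $n\to\infty$, with $k\to\infty$ and $\eps\to0$, and $n$ is large
enough that $\eps\le1/2$. The standard normal density and distribution
function are $\varphi$ and $\Phi$.

\subsection{Characteristic Function}

Let $f$ and $g_\pm$ be the characteristic functions of $X$ and $W_\pm$. Since
\begin{align*}
  W_+&=\frac{1}{(1+\eps)\sqrt k}\sum_{j=n+1}^{n+k}X_j
       -\frac{\sqrt k}{n+k}\sum_{j=1}^{n}X_j,\\
  W_-&=\frac{1}{\sqrt k}\sum_{j=n-k+1}^{n}X_j
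       -\frac{\sqrt k}{n-k}\sum_{j=1}^{n-k}X_j,
\end{align*}
independence gives
\begin{equation}
  \label{Eq:g}
  g_+(t)=f(u_+)^kf(v_+)^n,\qquad g_-(t)=f(u_-)^kf(v_-)^{n-k},
\end{equation}
where
\[
  u_+=\frac{t}{(1+\eps)\sqrt k},\qquad u_-=\frac{t}{\sqrt k},\qquad
  v_\pm=-\frac{\sqrt k\,t}{n\pm k}.
\]
All four arguments are at most $|t|/\sqrt k$ in absolute value.

Eq.~\eqref{Eq:g} suggests why higher moments should be irrelevant. The two
leading factors are the same function $f^k$, evaluated at points whose ratio
is $1+\eps$. However slowly they approach $e^{-t^2/2}$, their difference is
controlled by one derivative of $f$.

\section{Direct Expansion}
\label{Sec:Exp}

Recall that Cram\'er's condition reads
\begin{equation}
  \label{Eq:Cramer}
  \limsup_{|t|\to\infty}|f(t)|<1.
\end{equation}
Its only role is to allow smaller batches.

\subsection{With Cram\'er's Condition}

\begin{theorem}
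  \label{Theo:Cramer}
  Suppose that $0<\sigma^2<\infty$ and that \eqref{Eq:Cramer} holds. If
  $k/n\to0$ and $k/\log n\to\infty$, then \eqref{Eq:Main} holds. In
  particular it holds for $k\sim n^\alpha$ with any $\alpha\in(0,1)$.
\end{theorem}

This contains Theorem~3.1 of \citet{MB2009}, for all $m$ at once.

\subsection{Without Cram\'er's Condition}

\begin{theorem}
  \label{Theo:General}
  Suppose that $0<\sigma^2<\infty$. If $k/n\to0$ and
  $k^2/(n\log n)\to\infty$, then \eqref{Eq:Main} holds. In particular it
  holds for $k\sim n^\alpha$ with any $\alpha\in(\frac12,1)$.
\end{theorem}

This contains their Theorem~3.2 and widens its range of $\alpha$, a
possibility raised at the end of their Section~4.3.

\subsection{About the Sign of $\Delta_{n,-k}$}
\label{Sec:Sign}

Let $\widetilde F_-$ be the distribution function of $Y_{n-k}-Y_n$.

\begin{proposition}
  \label{Prop:Sign}
  Suppose that $E[|X|^{m+2}]<\infty$ for an integer $m\ge1$, that
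  $k\sim n^\alpha$ with $\alpha\in(\frac2{m+2},1)$, and that either
  \eqref{Eq:Cramer} holds or $\alpha>1/2$. Then \eqref{Eq:Main} holds with
  $\widetilde F_-$ in place of $F_-$ if and only if
  \begin{equation}
    \label{Eq:Odd}
    E[(X-\mu)^j]=0\quad\text{for every odd $j$ with }3\le j\le 2/\alpha.
  \end{equation}
\end{proposition}

Condition~\eqref{Eq:Odd} is empty for $\alpha>2/3$, so Theorem~3.2 of
\citet{MB2009} is true with either sign. Their Theorem~3.1 requires the sign
used in their proof: exponential observations with $m=3$ and $\alpha=1/2$
satisfy its hypotheses and violate \eqref{Eq:Odd}.

\section{Application to Test}
\label{Sec:Test}

\subsection{Level under $H_0$}

Let $H_0$ be the hypothesis that all $n+k$ observations are i.i.d., and
reject it when $W_+\notin(a,b]$, for fixed $a<0<b$. Under $H_0$ and the
conditions of either theorem, \eqref{Eq:Main} gives
\[
  P\bigl(W_+\notin(a,b]\bigr)=P\bigl(W_-\notin(a,b]\bigr)
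  -\bigl(b\varphi(b)-a\varphi(a)\bigr)\frac kn+o\left(\frac kn\right).
\]
A level computed from $F_-$ is therefore slightly conservative for large $n$.
This concerns the exact law $F_-$. Estimating it by resampling adds an error
that we do not study.

\subsection{Discussion of the results}

\paragraph{About the moment conditions:} An Edgeworth series based on $m+2$
moments has remainder $o(k^{-m/2})$, and $\alpha>2/(m+2)$ is the condition
for $k^{-m/2}=o(k/n)$. The link between $m$ and $\alpha$ thus comes from
approximating $F_+$ and $F_-$ one at a time, and it disappears when they are
compared with each other.

\paragraph{About lattice distributions:} For $X=\pm1$ with equal
probabilities, \citet[Section~4.3]{MB2009} describe a jump of $F_+$ of order
$k^{-1/2}$, which would conflict with Theorem~\ref{Theo:General}. The sum of
the batch has atoms of that size, but the first sample splits them. Given the
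batch, $\Delta_{n,+k}$ is a one-to-one function of $X_1+\dots+X_n$, so no
jump of $F_+$ exceeds
$2^{-n}\binom{n}{\lfloor n/2\rfloor}=\mathcal O(n^{-1/2})$. This is $o(k/n)$
in the range of Theorem~\ref{Theo:General}.

\section{Proofs}
\label{Sec:Proofs}

\subsection{Previous Results}

We use Fourier inversion \citep[Section~XV.3]{Feller1971}: a distribution
function $G$ with integrable characteristic function $\gamma$ has the
continuous density $G'(x)=\frac1{2\pi}\int e^{-itx}\gamma(t)\,dt$. For two
such laws with finite means,
\begin{equation}
  \label{Eq:Inversion}
  G_1(x)-G_2(x)=\frac1{2\pi}\int_{\mathbb R}e^{-itx}\,
  \frac{\gamma_1(t)-\gamma_2(t)}{-it}\,dt.
\end{equation}
Indeed the integrand is bounded near $0$ and hence integrable, the two sides
have the same derivative, and both vanish at $-\infty$, the right one by the
Riemann--Lebesgue lemma. We also use the tail bound
$\Phi(-y)\le\frac12e^{-y^2/2}$ for $y\ge0$, which follows by integrating
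$\varphi(y+s)\le e^{-y^2/2}\varphi(s)$ over $s\ge0$.

\subsection{Two Lemmas}

The first lemma measures the effect of adding Gaussian noise.

\begin{lemma}
  \label{Lem:Noise}
  Let $W$ have characteristic function $g$, let $Z$ be an independent
  standard normal variable, and let $G$ be the distribution function of
  $W+hZ$, where $h>0$. Then, for all $x$,
  \[
    |P(W\le x)-G(x)|\le h\int_{\mathbb R}|g(t)|e^{-h^2t^2/2}\,dt.
  \]
\end{lemma}

\proofbegin For every real $y$ we have
$|\mathbf 1_{\{y\ge0\}}-\Phi(y)|=\Phi(-|y|)\le2\varphi(y)$. Put $y=(x-W)/h$
and take expectations to get $|P(W\le x)-G(x)|\le2hG'(x)$. By inversion,
$G'(x)\le\frac1{2\pi}\int|g(t)|e^{-h^2t^2/2}dt$. \proofend

The second lemma compares $g_+$ with $g_-$. Since the variance is finite, $f$
is $C^2$, with $f(0)=1$, $f'(0)=0$ and $f''(0)=-1$. So the principal
logarithm $\psi=\log f$ satisfies $\psi'(u)=-u+o(u)$ at $0$. Fix $\delta>0$
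such that $\Re f(u)>0$ and $|\psi'(u)+u|\le|u|/2$ on $[-\delta,\delta]$.
Integrating $\psi'$ gives, for $a,b\in[-\delta,\delta]$ with $ab\ge0$,
\begin{equation}
  \label{Eq:psi}
  \psi(b)-\psi(a)=-\theta\,\frac{b^2-a^2}{2},\qquad
  |\theta-1|\le\frac12,\qquad \theta\to1\ \text{ as }a,b\to0,
\end{equation}
for some complex $\theta=\theta(a,b)$. In particular $\Re\psi(u)\le-u^2/4$ on
$[-\delta,\delta]$. Set $I=[-\delta\sqrt k,\delta\sqrt k]$.

\begin{lemma}
  \label{Lem:Compare}
  For $t\in I$,
  \[
    |g_\pm(t)|\le e^{-t^2/9}\qquad\text{and}\qquad
    |g_+(t)-g_-(t)|\le4\eps t^2e^{-t^2/9}.
  \]
  For each fixed $t$, $\ (g_+(t)-g_-(t))/\eps\to t^2e^{-t^2/2}$.
\end{lemma}

\proofbegin For $t\in I$ the four arguments in \eqref{Eq:g} lie in
$[-\delta,\delta]$, so $g_\pm=e^{L_\pm}$ with
\[
  L_+=k\psi(u_+)+n\psi(v_+),\qquad L_-=k\psi(u_-)+(n-k)\psi(v_-).
\]
By \eqref{Eq:psi}, $\Re L_\pm\le-ku_\pm^2/4\le-t^2/9$, which is the first
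bound, and $L_\pm\to-t^2/2$ for fixed $t$. Applying \eqref{Eq:psi} to
$\psi(u_+)-\psi(u_-)$, to $\psi(v_+)$ and to $\psi(v_-)$ gives
\[
  L_+-L_-=\eps t^2\left[\frac{(2+\eps)\theta_1}{2(1+\eps)^2}
  -\frac{\theta_2}{2(1+\eps)^2}+\frac{\theta_3}{2(1-\eps)}\right].
\]
The bracket has modulus at most $\frac32(1+\frac12+1)<4$, and for fixed $t$
it tends to $1-\frac12+\frac12=1$. Finally
\[
  g_+-g_-=(L_+-L_-)\int_0^1e^{sL_++(1-s)L_-}\,ds,
\]
where the integral has modulus at most $e^{-t^2/9}$ and tends to
$e^{-t^2/2}$. \proofend

\subsection{Proof of Theorem~\ref{Theo:Cramer}}

Take $h=k^{3/4}/n$, so that $h\ge1/n$ and $h=o(\eps)$. We first check that
\begin{equation}
  \label{Eq:Tail}
  R_\pm:=\int_{\mathbb R\setminus I}|g_\pm(t)|e^{-h^2t^2/2}\,dt=o(\eps).
\end{equation}
Let $\rho=\sup_{|u|\ge2\delta/3}|f(u)|$. If $|f(u)|=1$ for some $u\neq0$,
then $e^{iuX}$ is almost surely constant and $|f|=1$ at all integer multiples
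of $u$, contrary to \eqref{Eq:Cramer}. So continuity and \eqref{Eq:Cramer}
give $\rho<1$. Outside $I$ we have $|u_\pm|\ge2\delta/3$, hence
$|g_\pm|\le\rho^k$ and $R_\pm\le\sqrt{2\pi}\,n\rho^k$. This is $o(1/n)$
because $k/\log n\to\infty$, and \eqref{Eq:Tail} follows.

By \eqref{Eq:Tail} and Lemma~\ref{Lem:Compare}, the integrals
$\int_{\mathbb R}|g_\pm(t)|e^{-h^2t^2/2}dt$ stay bounded. By
Lemma~\ref{Lem:Noise}, replacing $W_\pm$ with $W_\pm+hZ$ therefore changes
their distribution functions by $\mathcal O(h)=o(\eps)$. Apply
\eqref{Eq:Inversion} to these two noisy variables. The frequencies outside
$I$ contribute at most $(R_++R_-)/(\delta\sqrt k)=o(\eps)$, so uniformly
in $x$
\begin{equation}
  \label{Eq:Low}
  P(W_+\le x)-P(W_-\le x)=\frac1{2\pi}\int_Ie^{-itx}\,
  \frac{g_+(t)-g_-(t)}{-it}\,e^{-h^2t^2/2}\,dt+o(\eps).
\end{equation}
By Lemma~\ref{Lem:Compare} and dominated convergence, with dominating
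function $4|t|e^{-t^2/9}$,
\[
  \mathbf 1_I(t)\,\frac{g_+(t)-g_-(t)}{-it\,\eps}\,e^{-h^2t^2/2}
  \longrightarrow ite^{-t^2/2}\qquad\text{in }L^1(\mathbb R).
\]
Hence \eqref{Eq:Low}, divided by $\eps$, converges uniformly in $x$ to
\[
  \frac1{2\pi}\int_{\mathbb R}e^{-itx}\,ite^{-t^2/2}\,dt
  =-\varphi'(x)=x\varphi(x).
\]
This is \eqref{Eq:Main}. \proofend

\subsection{Proof of Theorem~\ref{Theo:General}}

Cram\'er's condition served only to prove \eqref{Eq:Tail}. We now obtain
\eqref{Eq:Tail} from the second factors in \eqref{Eq:g}. Let
$T=\delta n/(2\sqrt k)$. For $\delta\sqrt k<|t|\le T$ we have
$2\delta k/(3n)\le|v_\pm|\le\delta$, and so
\[
  |g_\pm(t)|\le|f(v_\pm)|^{n/2}\le e^{-nv_\pm^2/8}\le e^{-\delta^2k^2/(18n)}.
\]
For $|t|>T$, use $|g_\pm|\le1$ and the normal tail bound at
$hT=\delta k^{1/4}/2$. Together these give
\[
  R_\pm\le\sqrt{2\pi}\,n\left(e^{-\delta^2k^2/(18n)}
  +e^{-\delta^2\sqrt k/8}\right).
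\]
Both $k^2/n$ and $\sqrt k$ grow faster than $\log n$, so
$R_\pm=o(1/n)=o(\eps)$. \proofend

\subsection{Proof of Proposition~\ref{Prop:Sign}}

Here \eqref{Eq:Main} holds for $F_-$ by one of the two theorems. It thus
holds for $\widetilde F_-$ if and only if
\[
  D(x):=P(W_-\le x)-P(-W_-\le x)
\]
is $o(\eps)$ uniformly in $x$.

Let $p$ be the least odd integer in $[3,m+2]$ with $E[X^p]\ne0$, and let
$c=E[X^p]/p!$. If there is none, let $p=m+2$ and $c=0$. Taylor's formula
gives $i\Im f(u)=c(iu)^p+o(|u|^p)$. The same expansion holds for
$i\Im\psi(u)$, since $\Im\psi=\arctan(\Im f/\Re f)$. In particular
$|\Im\psi(u)|\le C|u|^p$ on $[-\delta,\delta]$ for some $C$. With
$r=k^{1-p/2}$, which tends to $0$, we have
\[
  ku_-^p=rt^p,\qquad
  (n-k)|v_-|^p=r|t|^p\left(\frac{k}{n-k}\right)^{p-1}.
\]
It follows that
\[
  \frac{g_-(t)-\overline{g_-(t)}}{r}=\frac{2i\,e^{\Re L_-}\sin(\Im L_-)}{r}
\]
has modulus at most $4C|t|^pe^{-t^2/9}$ on $I$, and tends to
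$2c(it)^pe^{-t^2/2}$ for fixed $t$.

The derivation of \eqref{Eq:Low} used only finite means and bounds on the
moduli of the characteristic functions. It therefore applies to the pair
$(W_-,-W_-)$, whose characteristic functions are $g_-$ and $\overline{g_-}$.
Dominated convergence then yields, uniformly in $x$,
\[
  D(x)=-2cr\,\varphi^{(p-1)}(x)+o(r)+o(\eps),
  \qquad\text{where}\quad r/\eps\sim n^{1-\alpha p/2}.
\]
Recall that $m+2>2/\alpha$. If \eqref{Eq:Odd} holds, then $p>2/\alpha$, so
$r=o(\eps)$ and $D=o(\eps)$ uniformly. If it fails, then $c\ne0$ and
$p\le2/\alpha$, so $\eps=\mathcal O(r)$. At any $x$ with
$\varphi^{(p-1)}(x)\neq0$, $D(x)$ is then of exact order $r$ and is not
$o(\eps)$. \proofend

\end{document}
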